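# ON THE DIFFICULTY OF LOCATING THE FACILITIES IN THE EUCLIDEAN MULTIFACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

In 1973, Eyster, White and Wierwille smoothed the Euclidean multifacility location problem with a parameter $\epsilon$ and proposed the Hyperboloid Approximation Procedure (HAP). In 1993, Rosen and Xue proved that the HAP converges to the smoothed minimizer. In 1997, Xue and Ye gave a polynomial algorithm for approximating the optimal cost. These results do not say how close the computed locations are to the optimal ones. We construct planar problems with $n$ new facilities, thirteen fixed existing facilities, bounded integer weights and a unique optimal solution, at which the objective function is smooth. Their smoothed minimizer stays at distance at least $1/4$ from the optimum unless $\epsilon$ is doubly exponentially small in $n$. Conversely, for integer data and a unique optimum, an $\epsilon$ that is doubly exponentially small in the problem size always suffices. We also prove that, in the same planar class, locating one facility to within $1/4$ is PosSLP-hard, that is, at least as hard as finding the sign of an integer given by an arithmetic circuit.

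---

The Euclidean multifacility location (EMFL) problem asks where $n$ new facilities should be placed among $m$ existing facilities $a_1,\dots,a_m\in\mathbb R^d$. Given nonnegative weights $w_{ji}$ and $v_{jk}$, one seeks $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ minimizing

$$f(x)=\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-a_i\|+\sum_{j<k}v_{jk}\|x_j-x_k\|. \tag{1}$$

A pair of facilities with positive weight is called an *exchange*. We assume throughout that the problem is *fully chained*: every new facility is connected to an existing one by a path of exchanges.

The function $f$ is not differentiable where the two ends of an exchange coincide, and for this reason the iteration of Miehle (1958) can fail (Rosen and Xue 1992). Eyster, White and Wierwille (1973) replaced each distance $\|r\|$ in (1) by $\sqrt{\|r\|^2+\epsilon}$. The resulting function $f_\epsilon$ has a unique minimizer $x(\epsilon)$, the *$\epsilon$-optimal solution*. After work of Ostresh (1977) and Morris (1981), Rosen and Xue (1993) proved that the HAP converges to $x(\epsilon)$ from every initial point.

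The cost of $x(\epsilon)$ is easily controlled. If $W$ is the total weight and $f^*$ the optimal cost, then $f\le f_\epsilon\le f+W\sqrt\epsilon$, so

$$f(x(\epsilon))-f^*\le W\sqrt\epsilon. \tag{2}$$

The stopping rule of Love and Dowling (1989) and the interior point algorithm of Xue and Ye (1997) also measure accuracy by cost. A location problem, however, asks for locations. How small must $\epsilon$ be before $x(\epsilon)$ is near an optimal solution? Can any algorithm find a point near an optimal solution in polynomial time?

In this paper, we study both questions for problems with integer data and a unique optimum $x^*$. If every new facility has exchanges with three noncollinear existing facilities, a polynomially small $\epsilon$ suffices. We show that one facility without this property changes the situation, even in the plane, with thirteen fixed existing facilities and weights bounded by a (large) absolute constant:

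- It can be necessary to take $\epsilon<2^{-1.2^n}$ to bring $x(\epsilon)$ within $1/4$ of $x^*$. The doubly exponential order is sharp.
- From a specified initial point, the HAP can need more than $2^{1.2^n}$ iterations to come that close, however $\epsilon$ is varied during the computation.
- Locating one facility to within $1/4$, by any method, is PosSLP-hard.

In these examples every exchange has length at least $1/4$ at $x^*$, so nondifferentiability is not the cause.

PosSLP is the problem of deciding whether an integer, built from 1 by a given sequence of additions, subtractions and multiplications, is positive. Allender et al. (2009) showed that it captures polynomial-time computation with exact arithmetic and comparisons at unit cost. In particular, comparing a sum of square roots with an integer reduces to it. To our knowledge, PosSLP is not known to lie in NP, nor to be NP-hard.

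Bajaj (1988) and Chandrasekaran and Tamir (1990) studied algebraic aspects of the single facility problem. Kyng and Zhang (2017) showed that the linear systems arising in a related sum-of-norms problem are as hard as general linear systems. The closest earlier results concern other problems. Etessami and Yannakakis (2010) proved that approximating a three-player Nash equilibrium in distance is PosSLP-hard. Tarasov and Vyalyi (2008) used circuits of sums and squares to prove the same hardness for exact semidefinite feasibility; see Meiburg (2026) for recent upper bounds on exact conic feasibility. We borrow the use of such circuits, the repeated squaring familiar from semidefinite programming (Porkolab and Khachiyan 1997), and the idea of doing arithmetic on very small numbers through Taylor expansions (Miltzow and Schmiermann 2021). The difficulty here is that (1) has no constraints with which to impose a gate. The computation must be carried out by an equilibrium in which each facility pulls back on its inputs.

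Section 1 recalls the HAP and gives values of $\epsilon$ that suffice. Section 2 constructs a location problem from a circuit, and Section 3 finds its optimal solution. Section 4 proves the lower bounds for the HAP. Section 5 proves the hardness results.

## 1. PERTURBATIONS THAT ARE SMALL ENOUGH

Let $e$ range over the exchanges of new facility $j$, with weight $w_e$ and other end at $x_e$. The Miehle transformation is

$$T_j(x)=\frac{\sum_e c_ex_e}{\sum_e c_e},\qquad c_e=\frac{w_e}{\sqrt{\|x_e-x_j\|^2+\epsilon}}. \tag{3}$$

A *sweep* of the HAP replaces every $x_j$ by $T_j(x)$ simultaneously. A sweep of the Gauss-Seidel HAP does so for one facility at a time. With $\epsilon=0$ we obtain Miehle's iteration.

All facilities of $x(\epsilon)$ lie in the convex hull of the existing facilities (Rosen and Xue 1993, Corollary 1). The same holds for a unique optimum $x^*$, because projection onto the hull increases no distance.

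**Theorem 1.** *Suppose that the weights and coordinates are integers, and that every new facility has exchanges with three noncollinear existing facilities. Let $D$ be the diameter of the set of existing facilities, and let $0<\eta\le1$. Then the optimum $x^*$ is unique, and*

$$f(x)-f^*<\frac{\eta^2}{64D^5}\quad\text{implies}\quad\|x-x^*\|<\eta.$$

*In particular, $\|x(\epsilon)-x^*\|<\eta$ whenever $\epsilon<\eta^4/(64D^5W)^2$.*

**Proof.** A triangle with integer vertices has area at least $1/2$, so each of the triangles in question has width at least $1/D$ in its plane. Given any line, one of its vertices $a$ is therefore at distance $h\ge1/(2D)$ from the line. The second derivative of $\|y-a\|$ along the line is $h^2/\|y-a\|^3>0$. Hence $f$ is strictly convex.

On the ball $\|x-x^*\|\le1$ we have $\|x_j-a_i\|\le2D$, so $f$ is strongly convex there with modulus $1/(32D^5)$. Thus $f(x)-f^*\ge\eta^2/(64D^5)$ when $\|x-x^*\|=\eta$, and by convexity also when $\|x-x^*\|\ge\eta$. The last assertion follows from (2). ∎

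Under this hypothesis, any polynomial algorithm for the cost also locates the facilities in polynomial time. For the general case we use the quadratic case of a theorem of Jeronimo, Perrucci and Tsigaridas (2013, Theorem 1).

**Proposition 1.** *Let $Z\subset\mathbb R^\nu$, $\nu\ge2$, be a nonempty compact set defined by $s$ polynomial equations and weak inequalities. Suppose that these polynomials and a polynomial $g$ have degree at most 2 and integer coefficients of absolute value at most $H_0$, where $H_0\ge2\nu+2s$. If the minimum of $g$ on $Z$ is not zero, then its absolute value is at least $(2^{4+\nu/2}H_0)^{-\nu4^\nu}$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that an EMFL problem in $\mathbb R^d$ has $N$ exchanges, integer data of absolute value at most $H$, and a unique optimum $x^*$. Then, for every positive integer $Q$,*

$$\epsilon\le(2HQ)^{-2^{cdN}}\quad\text{implies}\quad\|x(\epsilon)-x^*\|<1/Q.$$

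**Proof.** Write $f(x)=\sum_ew_e\|r_e(x)\|$ with $r_e$ affine. Let $Z$ be the set of all $(x,x',\phi,l,l')$ with $x,x'\in[-H,H]^{nd}$ and $Q^2\|x-x'\|^2\ge1$ that satisfy

$$l_e,l'_e\ge0,\qquad l_e^2=\|r_e(x)\|^2,\qquad l_e'^2=\|r_e(x')\|^2,$$

$$\|\phi_e\|^2\le w_e^2,\qquad \phi_e\cdot r_e(x')=w_el'_e,$$

together with the linear equations stating that the affine function $\sum_e\phi_e\cdot r_e(\cdot)$ is constant. Such vectors $\phi_e\in\mathbb R^d$ exist exactly when $0\in\partial f(x')$, that is, when $x'=x^*$.

The set $Z$ is compact, and $g=\sum_ew_e(l_e-l'_e)=f(x)-f^*$ is positive on it. Since $n\le N$, there are at most $5dN$ variables and $O(dN)$ constraints. The coefficients are at most $2dH^2Q^2$ in absolute value. By Proposition 1, every $x\in[-H,H]^{nd}$ with $\|x-x^*\|\ge1/Q$ satisfies

$$f(x)-f^*\ge(2HQ)^{-2^{O(dN)}}.$$

The point $x(\epsilon)$ lies in this cube, and $W\le NH$. The theorem now follows from (2). ∎

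## 2. A LOCATION PROBLEM BUILT FROM A CIRCUIT

Think of an exchange as a string whose tension is its weight. If one end of a string of unit length and tension moves sideways by $q$, its lengthwise pull drops by about $q^2/2$. We use this effect to square small numbers.

A *circuit* of depth $L\ge2$ is a directed multigraph whose nodes lie in layers $0,\dots,L$, with every arc going from one layer to the next. We require the following.

- Each node $g$ meets $\deg(g)\le30$ arcs and has a sign $\sigma_g=\pm1$.
- Layer $L$ consists of two nodes $A$ and $B$, with $\sigma_A=1$ and $\sigma_B=-1$.
- For some $k$ with $L/2\le k<L$, each of the layers $0,\dots,k$ consists of one node of sign $+1$, and consecutive ones are joined by one arc. We call these layers the *stem*.

The node of layer 0 is the *source* and has value 1. Any other node $h$ has the value

$$\operatorname{val}(h)=\sum_{\text{arcs }g\to h}\sigma_g\operatorname{val}(g)^2. \tag{4}$$

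Put $K=100$, and let $\beta$ be the reciprocal of a sufficiently large integer. From now on, the constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $\beta$, $\epsilon$ or the circuit. We impose only finitely many smallness conditions on $\beta$, so it too is an absolute constant.

Let $u_\ell=(0,1)$ if $L-\ell$ is even, and $u_\ell=(1,0)$ otherwise.

**Construction**

**STEP 1.** The existing facilities are the thirteen points $(i,j)\in\mathbb Z^2$ with $|i|+|j|\le2$.

**STEP 2.** There is a new facility for each node, one for each arc, and one more, called $o$. Each new facility $j$ has a *home* $b_j$. A node $g$ of layer $\ell$ has home $-\sigma_gu_{\ell+1}$. The arcs and $o$ have their home at the origin. In particular, $b_A=(-1,0)$ and $b_B=(1,0)$.

**STEP 3.** Each arc has an exchange of weight 1 with its tail and with its head, and $o$ has one with $A$ and with $B$. We call these exchanges *links*. The facility $o$ also has exchanges of weight 1 with the existing facilities $(\pm1,0)$.

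**STEP 4.** Put $K_j=K$ for an arc and $K_g=K+\deg(g)/(4K)$ for a node, adding a further $1/4$ for $A$ and $B$. For each $j\ne o$ and each $u\in\{(\pm1,0),(0,\pm1)\}$, give $j$ an exchange with the existing facility $b_j+u$. Its weight is $K_j$ minus the number of links from $j$ to facilities with home $b_j+u$.

**STEP 5.** For the source $g$, increase the weight of its exchange with $b_g+u_0$ by $\beta$.

Multiplying all weights by $4K/\beta$ makes them bounded integers, and changes neither the minimizers nor (3). We compute with the unscaled weights. When all facilities are at home, every exchange has length 1 and is parallel to an axis, and all pulls cancel except the one added in Step 5.

The *reduced problem* is obtained by deleting $o$ with its four exchanges and inserting two *long exchanges* of weight 1. One joins $A$ to the existing facility $(1,0)$, and the other joins $B$ to the existing facility $(-1,0)$. By Theorem 1, the reduced problem has a unique optimum.

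Give a node the index of its layer, an arc the index of its tail, and $o$ the index $L$. For a facility of index $\ell$, write

$$x_j=b_j+y_ju_\ell+z_ju_{\ell+1}.$$

We say that the coordinate $y_j$ has *level* $\ell$ and that $z_j$ has level $\ell+1$. The one exception is the abscissa $z_o$, which has no level. Existing facilities have zero displacement.

For every link, the two coordinates perpendicular to its home direction have the same level. Indeed, for an arc $\alpha$ from $g$ to $h$, these pairs are $(y_g,y_\alpha)$ and $(z_\alpha,y_h)$; for $o$ they are $(y_o,y_A)$ and $(y_o,y_B)$. We can therefore define the *level of an exchange* as the level of the coordinates perpendicular to it. For a coordinate of level $\ell$, the exchanges of its facility that are perpendicular to it have level $\ell$, and those parallel to it have level $\ell\pm1$.

Put

$$\theta=\frac{\epsilon}{1+\epsilon},\qquad \rho_\ell=\beta^{(3/2)^\ell}.$$

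**Lemma 1.** *Let $\epsilon\ge0$, let $\min(\beta,\theta\sqrt\beta)\le\mu\le\beta$, and put $r_\ell=\max(\rho_\ell,\mu)$. Suppose that $|z_o|\le\beta$ and that, for every $\ell$, all coordinates of level $\ell$ are at most $r_\ell$ in absolute value. Then an update by (3) gives each updated coordinate of level $\ell$ an absolute value of at most $0.8r_\ell$. The update of $z_o$ satisfies*

$$|z_o^+|\le(1-\tau)|z_o|+0.6\tau\beta+Cr_L^2 \tag{5}$$

*for some $\tau\in[\theta/2,1]$. The first conclusion also holds for the reduced problem when $\epsilon=\mu=0$.*

**Proof.** Consider an exchange of facility $j$ with home direction $u$. Write $x_e-x_j=(1+p)u+qu'$, where $u'$ is a unit vector perpendicular to $u$. Then $|p|,|q|\le2\beta$. Up to a factor common to all exchanges, $c_e=w_e/R$, where

$$R=R(p,q)=\sqrt{1+(1-\theta)(2p+p^2+q^2)}.$$

The derivative of $(1+p)/R(p,0)$ is $\theta/R(p,0)^3$. The mean value theorem gives

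$$\frac{1+p}{R}=1+\frac{\kappa p}{R}+O(q^2),\qquad \kappa=\theta\bigl(1+O((1-\theta)\beta)\bigr).$$

In particular, $0.99\theta\le\kappa\le\min(1,1.01\theta)$.

Let $\xi$ be a coordinate of $j$. Let $\xi_e$ be the displacement of the other end of $e$ along the same axis, and put $\pi_e=c_e/\sum_{e'}c_{e'}$. The constant terms in opposite directions cancel, so (3) becomes

$$\xi^+=\xi+\sum_{e\perp}\pi_e(\xi_e-\xi)+\sum_{e\parallel}\pi_e\kappa_e(\xi_e-\xi)+O\Bigl(\max_{e\parallel}q_e^2\Bigr)+\psi. \tag{6}$$

The sums run over the exchanges perpendicular and parallel to the axis of $\xi$. The term $\psi$ comes from Step 5. It vanishes except for the $y$-coordinate of the source, where $0\le\psi\le\beta/100$.

If $\xi$ has a level, the perpendicular exchanges with existing facilities have total $\pi$-weight at least $0.4$. For $j\ne o$ this weight is at least $(2K-31)/(4K)-O(\beta)$, and for $y_o$ it is $1/2+O(\beta)$.

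Let $\xi$ have level $\ell$. If $r_\ell=\beta$, the first three terms of (6) form a convex combination of numbers in $[-\beta,\beta]$, with weight at least $0.4$ on zero. Hence

$$|\xi^+|\le0.6\beta+O(\beta^2)+\beta/100\le0.8\beta.$$

If $r_\ell<\beta$, then $\ell\ge1$, $\psi=0$ and $\theta\sqrt\beta\le\mu\le r_\ell$. The first two terms of (6) together have absolute value at most $0.6r_\ell$. The third is $O(\theta\beta)=O(\sqrt\beta\,r_\ell)$. The fourth is $O(r_{\ell-1}^2)$, and $r_{\ell-1}^2\le\sqrt\beta\,r_\ell$. Again $|\xi^+|\le0.8r_\ell$.

For $\xi=z_o$, all four exchanges are parallel and have level $L$. Put $\tau=\sum_e\pi_e\kappa_e$. The two links contribute at most $0.6\tau$ to this sum, and $|z_A|,|z_B|\le\beta$. This gives (5).

Finally, for a long exchange with $\epsilon=0$, we have $x_e-x_j=(2+p)u+qu'$ and $R=\|x_e-x_j\|$. Thus $(2+p)/R=1+O(q^2)$, and (6) holds with $\kappa_e=0$. The rest of the argument is unchanged. ∎

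## 3. THE OPTIMAL SOLUTION

In this section $\epsilon=0$, and all coordinates refer to the optimum of the reduced problem. Put

$$\beta_\ell=\beta^{2^\ell},\qquad \gamma=\frac{K-1}{8K^3},\qquad s_g=\gamma y_g\ \text{ for each node }g.$$

**Lemma 2.** *Every coordinate of level $\ell$ is at most $\rho_\ell$ in absolute value. The source $g$ satisfies $s_g\ge2\beta^{1.1}$, and every node $h$ of layer $\ell+1$ satisfies*

$$\Bigl|s_h-\sum_{\text{arcs }g\to h}\sigma_gs_g^2\Bigr|\le\beta_{\ell+1}^{1.2}. \tag{7}$$

**Proof.** By Lemma 1, the simultaneous update (3) maps the box defined by the bounds $\rho_\ell$ continuously into itself. By Brouwer's theorem it has a fixed point there. The gradient vanishes at this point, so it is the optimum.

Let $M_\ell$ be the largest absolute value of a coordinate of level $\ell$, with $M_{-1}=\beta$ and $M_{L+2}=0$. For $\ell\ge1$, apply (6), with $\xi^+=\xi$ and $\kappa_e=0$, to a coordinate attaining $M_\ell$. This gives

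$$M_\ell\le0.6M_\ell+O(M_{\ell-1}^2+M_{\ell+1}^2).$$

If $M_{\ell+1}\le M_\ell$, then $M_{\ell+1}^2\le\beta M_\ell$, and this term can be absorbed on the left. Downward induction from $\ell=L+1$ therefore yields

$$M_\ell\le CM_{\ell-1}^2\le M_{\ell-1}\qquad(1\le\ell\le L+1). \tag{8}$$

Taking $C\ge1$, we obtain $M_\ell\le(C\beta)^{2^\ell}\le\beta_\ell^{0.99}$ for all $\ell\ge-1$.

For an exchange of level $\ell$, we now have $q=O(M_\ell)$ and $p=O(M_{\ell-1})$. If its home length is 1, its pull per unit weight is

$$\frac{(1+p)u+qu'}{\sqrt{(1+p)^2+q^2}}=\Bigl(1-\frac{q^2}{2}+O(M_{\ell-1}M_\ell^2)\Bigr)u+\bigl(q+O(M_{\ell-1}M_\ell)\bigr)u'.$$

For a long exchange, the leading sideways term is $q/2$ instead of $q$. At the optimum the pulls on each facility sum to zero.

Let $\alpha$ be an arc from a node $g$ of layer $\ell$ to a node $h$. Equilibrium of $\alpha$ along $u_\ell$ gives

$$2Ky_\alpha=y_g+O(M_{\ell-1}M_\ell). \tag{9}$$

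Now consider its equilibrium along $u_{\ell+1}$. In direction $-\sigma_gu_{\ell+1}$, it has its link to $g$ and an exchange of weight $K-1$ with an existing facility. In the opposite direction it has an exchange of weight $K$ with an existing facility. The leading term of their net pull is $\frac12\sigma_g[(y_g-y_\alpha)^2-y_\alpha^2]$. The remaining exchanges of $\alpha$ contribute $y_h-2Kz_\alpha+O(M_\ell M_{\ell+1})$. By (8) and (9),

$$2Kz_\alpha=y_h+\frac{K-1}{2K}\,\sigma_gy_g^2+O(M_{\ell-1}M_\ell^2). \tag{10}$$

Equilibrium of a node $h$ of layer $\ell+1$ along $u_{\ell+1}$ gives

$$\Bigl(2K+\frac{\deg(h)}{2K}\Bigr)y_h=\sum_{\alpha\text{ into }h}z_\alpha+\sum_{\alpha\text{ out of }h}y_\alpha+O(M_\ell M_{\ell+1}). \tag{11}$$

This includes $A$ and $B$, where the extra $1/4$ in Step 4 compensates for the factor $1/2$ of the long exchange.

Substitute (10) for the incoming arcs and (9), one layer later, for the outgoing arcs. Each arc contributes $y_h/(2K)$, so the terms containing $\deg(h)$ cancel. What remains is

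$$y_h=\gamma\sum_{\text{arcs }g\to h}\sigma_gy_g^2+O(M_{\ell-1}M_\ell^2).$$

The error is $O(\beta_{\ell+1}^{0.99\cdot1.25})$, which is at most $\beta_{\ell+1}^{1.2}$ for small $\beta$. Multiplication by $\gamma$ gives (7).

For the source $g$, the equation corresponding to (11) has the additional term $\beta$ on the right and an error $O(\beta^2)$. Hence $y_g=\beta/(2K)+O(\beta^2)$, and $s_g\ge2\beta^{1.1}$ for small $\beta$. ∎

The stem makes the signal so small that the errors in (7) cannot disturb the rest of the computation.

**Lemma 3.** *There is a number $\lambda>0$ such that*

$$|y_A/\lambda-\operatorname{val}(A)|\le0.01,\qquad|y_B/\lambda-\operatorname{val}(B)|\le0.01.$$

**Proof.** The stem node $g$ of layer $\ell$ satisfies $s_g\ge2\beta_\ell^{1.1}$. This follows from Lemma 2 by induction, because

$$4\beta_{\ell+1}^{1.1}-\beta_{\ell+1}^{1.2}\ge2\beta_{\ell+1}^{1.1}.$$

Let $s$ be the value of $s_g$ in layer $k$. For a node $g$ of layer $k+i$, put $\hat s_g=s_g/s^{2^i}$. Since $s^{2^i}\ge\beta_{k+i}^{1.1}$, inequality (7) shows that the numbers $\hat s_g$ obey the recursion (4) with an error of at most $\delta=\beta_k^{0.1}$ at each node.

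Let $\delta_i$ be the largest value of $|\hat s_g-\operatorname{val}(g)|$ in layer $k+i$. Then $\delta_0=0$. The values in layer $k+i$ are at most $30^{2^i-1}$ in absolute value. As long as $\delta_i\le1$, it follows that

$$\delta_{i+1}\le3\cdot30^{2^i}\delta_i+\delta.$$

By induction, for $i\le L-k\le k$,

$$\delta_i\le120^{2^i}\delta\le(120\beta^{0.1})^{2^k}\le0.01.$$

Take $\lambda=s^{2^{L-k}}/\gamma$. ∎

It remains to restore $o$. By the triangle inequality, the cost of its four exchanges is at least that of the two long exchanges. Equality holds exactly when $x_o$ lies on both of the segments

$$[\,x_A,(1,0)\,]\qquad\text{and}\qquad[\,(-1,0),x_B\,]. \tag{12}$$

Suppose that these segments meet in exactly one point at the optimum of the reduced problem. Then the full problem has a unique optimum, obtained by placing $o$ at that point.

**Proposition 2.** *Suppose that $\operatorname{val}(A)\operatorname{val}(B)>0$ and that*

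$$\omega=\frac{\operatorname{val}(A)-\operatorname{val}(B)}{\operatorname{val}(A)+\operatorname{val}(B)}$$

*satisfies $|\omega|\le2/3$. Then the full problem has a unique optimum. At this optimum, $|z_o-\omega|\le0.02$ and every exchange has length at least $1/4$.*

**Proof.** Above the abscissa $t$, the lines through the segments (12) have heights $a(1-t)$ and $b(1+t)$, where

$$a=\frac{y_A}{2-z_A},\qquad b=\frac{y_B}{2+z_B}.$$

The values of $A$ and $B$ are nonzero integers. By Lemmas 2 and 3, $a$ and $b$ have the same sign, and $\log(a/b)$ differs from $\log(\operatorname{val}(A)/\operatorname{val}(B))$ by at most $0.03$. The lines therefore meet only at

$$t=\frac{a-b}{a+b}=\tanh\Bigl(\frac12\log\frac ab\Bigr),$$

and $|t-\omega|\le0.02$. Since $|t|\le0.69$, the crossing lies on both segments, at distance at least $0.31-\beta$ from their ends. All other exchanges have length $1+O(\beta)$. ∎

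## 4. LOWER BOUNDS FOR THE HAP

Let $\mathcal P$ be the class of planar EMFL problems with the following properties.

- The existing facilities are the thirteen points of Step 1.
- The weights are integers not exceeding the absolute constant $8K^2/\beta$.
- All new facilities but one have exchanges with three noncollinear existing facilities.
- The optimum $x^*$ is unique, and every exchange has length at least $1/4$ at $x^*$.

After scaling the weights, the problems of Proposition 2 belong to $\mathcal P$.

**Theorem 3.** *Let $n\ge9$ be odd and put $E=2^{1.2^n}$. There is a problem in $\mathcal P$, with $n$ new facilities and at most $6n$ exchanges, for which the following hold.*

*(a) $\|x(\epsilon)-x^*\|\ge1/4$ for every $\epsilon\ge1/E$.*

*(b) Start the HAP or the Gauss-Seidel HAP with all facilities at home, and use an arbitrary perturbation $\epsilon_t\ge0$ in sweep $t$. Then the iterate after $t$ sweeps is at distance at least $1/4$ from $x^*$ for all $t\le E$.*

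*(c) Some $x$ with $\|x-x^*\|\ge1/4$ satisfies $f(x)-f^*\le1/E$.*

**Proof.** Put $L=(n-5)/2$. Let the stem fill layers $0,\dots,L-1$, and join its last node to $A$ by two arcs and to $B$ by one. The resulting problem has $2L+5=n$ new facilities and at most $6n$ exchanges. Here $\omega=1/3$, so the problem lies in $\mathcal P$ and $z_o\ge0.31$ at $x^*$. Write $\rho=\rho_L$. Then $\rho\le\beta^2$. Also $\rho\le1/E$, because $\beta\le1/8$ and $3\cdot1.5^L\ge1.2^n$.

We first prove (b). Put $\theta_t=\epsilon_t/(1+\epsilon_t)$, $\mu_{-1}=0$ and

$$\mu_t=\max\bigl(0.8\mu_{t-1},\ \min(\beta,\theta_t\sqrt\beta)\bigr),\qquad t=0,1,\dots.$$

As long as $|z_o|\le\beta$, Lemma 1 shows inductively that all coordinates of level $\ell$ are bounded by $\max(\rho_\ell,\mu_t)$ throughout sweep $t$, and by $0.8$ times this number after it. This holds for both simultaneous and successive updates.

Let $z_o^t$ be the value of $z_o$ before sweep $t$. With $C$ as in (5), put

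$$\Phi_t=|z_o^t|+2C\mu_{t-1}^2,$$

so that $\Phi_0=0$. We have $r_L^2\le\mu_t^2+\rho^2$, $\ \mu_t^2\le0.64\mu_{t-1}^2+\theta_t\beta^{3/2}$ and $\theta_t\le2\tau_t$. Hence (5) gives

$$
\begin{aligned}
\Phi_{t+1}&\le(1-\tau_t)|z_o^t|+0.6\tau_t\beta+3C\mu_t^2+C\rho^2\\
&\le(1-\tau_t)\Phi_t+\tau_t\bigl(0.6\beta+2C\beta^2+6C\beta^{3/2}\bigr)+C\rho^2\\
&\le(1-\tau_t)\Phi_t+0.7\tau_t\beta+C\rho^2.
\end{aligned}
$$

Writing $(\cdot)_+$ for the positive part, we obtain

$$(\Phi_{t+1}-0.7\beta)_+\le(1-\theta_t/2)(\Phi_t-0.7\beta)_++C\rho^2. \tag{13}$$

For $t\le1/\rho$ this yields $\Phi_t\le0.7\beta+C\rho\le\beta$, which sustains the induction. Thus $|z_o^t|\le\beta$ for all $t\le E$, and (b) follows.

For (a), use a constant $\epsilon\ge1/E\ge\rho$. Then $\theta\ge\rho/2$, and (13) gives $\Phi_t\le0.7\beta+4C\rho\le\beta$ for all $t$. The HAP converges to $x(\epsilon)$ (Rosen and Xue 1993, Theorem 3). Hence $|z_o|\le\beta$ at $x(\epsilon)$.

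For (c), take $x^*$ and move $o$ to the origin. We have

$$\|x_A\|+1\le2-z_A+y_A^2\le\|x_A-(1,0)\|+\rho^2,$$

and similarly for $B$. With the scaled weights, the cost rises by at most $8K\rho^2/\beta\le\rho$. ∎

Theorems 2 and 3 determine the order of the required perturbation. Consider planar problems with at most $N$ exchanges, a unique optimum, and integer data bounded by a sufficiently large fixed constant. The worst-case threshold $\epsilon_N$ below which $\|x(\epsilon)-x^*\|<1/4$ is guaranteed satisfies

$$\log\log(1/\epsilon_N)=\Theta(N).$$

By part (c), a tolerance on the cost must be just as small to guarantee the same accuracy.

If a coincidence is allowed at the optimum, the network can be very simple.

**Corollary 1.** *For every odd $n\ge7$, statements (a), (b) and (c) also hold for a planar problem with the same existing facilities, bounded integer weights and a unique optimum, in which the exchanges between new facilities form a path.*

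**Proof.** Put $L=(n-3)/2$, let the stem fill layers $0,\dots,L-1$, and join its last node to $A$ by one arc and to $B$ by none. In the reduced problem, $B$ has no links and is in equilibrium at home, while $y_A\ne0$ by Lemma 3. The segments (12) meet only at $(1,0)$, so the optimum is unique and has $z_o=1$. The proof of Theorem 3 now applies unchanged. ∎

## 5. HARDNESS FOR ARBITRARY ALGORITHMS

A *straight-line program* of length $S$ defines integers $t_0=1,t_1,\dots,t_S$, each after the first being the sum, difference or product of two earlier ones. PosSLP asks whether $t_S>0$.

To keep $o$ away from the ends of its segments, we first turn the sign of $t_S$ into a ratio of moderate size. The device is the scaled Newton iteration for the sign function; see, for example, Byers and Xu (2008).

**Lemma 4.** *A program of length $S\ge1$ can be extended, in polynomial time and by $O(S)$ steps, to compute nonzero integers $U$ and $V$ such that $U/V\in[1,2]$ if $t_S>0$ and $U/V\in[-2,-1]$ otherwise.*

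**Proof.** For $0\le i\le S+1$, let $k_i=2^{2^{S+1-i}}$. These numbers are obtained by repeated squaring, and $k_i=k_{i+1}^2$. Define

$$\zeta_0=2t_S-1,\qquad \zeta_{i+1}=\frac{\zeta_i+k_i/\zeta_i}{2k_{i+1}}.$$

All the $\zeta_i$ have the same sign. Since $|t_S|\le2^{2^S}$, we have $1\le|\zeta_0|\le k_0$. If $1\le|\zeta_i|\le k_i$, then

$$2k_{i+1}\le|\zeta_i|+k_i/|\zeta_i|\le k_i+1,$$

and so $1\le|\zeta_{i+1}|\le k_{i+1}$. Hence $1\le|\zeta_{S+1}|\le2$.

To avoid division, write $\zeta_i=U_i/V_i$ with $V_0=1$, $\ U_{i+1}=U_i^2+k_iV_i^2$ and $V_{i+1}=2k_{i+1}U_iV_i$. Take $U=U_{S+1}$ and $V=V_{S+1}$. ∎

**Theorem 4.** *From a straight-line program of length $S$, one can construct in polynomial time a problem in $\mathcal P$ with $O(S^2)$ new facilities, in which the optimal abscissa of $o$ is greater than $0.3$ if $t_S>0$ and less than $-0.3$ otherwise. Consequently, finding a point within distance $1/4$ of the optimal location of one specified facility is PosSLP-hard, even for problems promised to lie in $\mathcal P$.*

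**Proof.** Extend the program by Lemma 4, and let $S'=O(S)$ be its new length. We build a circuit whose stem ends in layer $k=S'+2$.

A *register* consists of four nodes in one layer. Two have a common value $P$ and opposite signs, and two have a common value $P'$ and opposite signs. Its *content* is $P^2-P'^2$. By (4), a node in the next layer can add or subtract this content by means of two arcs. Hence, if $X$ and $Y$ are signed sums of contents in one layer, we can create in the next layer a register with $P=X+Y$ and $P'=X-Y$. Its content is $4XY$.

For $0\le i\le S'$, layer $k+1+i$ will have registers with contents

$$R_j=\Lambda_it_j,\qquad I_j=\Lambda_i\qquad(0\le j\le i),$$

where $\Lambda_0=1$ and $\Lambda_{i+1}=4\Lambda_i^2$. For $i=0$, both registers have $P=1$, supplied by the last node of the stem, and $P'=0$. To pass from $i$ to $i+1$, form the following contents:

- $4R_jI_j$ and $4I_jI_j$, as the new $R_j$ and $I_j$ for $j\le i$;
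- $4I_iI_i$, as $I_{i+1}$;
- $4R_jR_{j'}$ or $4(R_j\pm R_{j'})I_i$, as $R_{i+1}$, according to the next instruction of the program.

Each register occurs at most six times in these products, and each occurrence uses at most four arcs out of any one of its nodes. At most six arcs enter a register node. Thus all degrees are at most 30.

In the final layer $L=k+S'+2=2k$, use eight arcs each to obtain

$$\operatorname{val}(A)=\Lambda_{S'}(3V+U),\qquad\operatorname{val}(B)=\Lambda_{S'}(3V-U).$$

These values are nonzero and have the same sign, and $\omega=U/(3V)$. Therefore $\omega\in[1/3,2/3]$ if $t_S>0$, and $\omega\in[-2/3,-1/3]$ otherwise. The circuit has size $O(S^2)$ and is written down without evaluating any of its nodes. The theorem follows from Proposition 2. ∎

The crossing of the segments (12) also creates a difficulty with very few new facilities, if the data are unrestricted. The *length comparison problem* asks whether $\sum_i\|p_i\|>J$, for given nonzero vectors $p_i\in\mathbb Z^2$ and a positive integer $J$. The question goes back to Garey, Graham and Johnson (1976), and we know of no polynomial-time algorithm for it.

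**Theorem 5.** *The length comparison problem reduces in polynomial time to locating one facility within distance $1/4$ in a planar EMFL problem with three new facilities, integer data and a unique optimum.*

**Proof.** Put $\Sigma=\sum_i\|p_i\|$. If every $\|p_i\|$ is an integer, the answer can be computed directly. Otherwise $\Sigma$ is irrational, so $\Sigma\ne J$. By interchanging coordinates and changing signs, we may assume that $p_i=(p_{i1},p_{i2})$ with $p_{i2}>0$. Put $M=\sum_i(|p_{i1}|+p_{i2})$, so that $M\ge\Sigma$.

We first define two single facility problems, for $A$ and $B$, with homes $b=(-1,0)$ and $b=(1,0)$ respectively. Each facility has exchanges of weight $\|p_i\|^2/(2p_{i2})$ with each of the two points $b+(\pm p_{i1},p_{i2})$, and of weight 1 with the points $b\pm(2,0)$. At home, these exchanges exert the total pull $(0,\Sigma)$. In addition, $A$ has an exchange of weight $J$ with $(-1,0)$. The facility $B$ has one of weight $M$ with $(1,0)$ and one of weight $J+M$ with $(1,-1)$.

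Each problem is strictly convex and symmetric about the vertical line through its home, so its optimum lies on that line. The subgradient condition shows that $A$ stays at home exactly when $\Sigma\le J$. Likewise, $B$ stays at home exactly when $J+M-\Sigma\le M$, that is, when $\Sigma\ge J$. Thus exactly one of them leaves the horizontal axis. The segments (12) meet only at $(1,0)$ if $\Sigma>J$, and only at $(-1,0)$ if $\Sigma<J$.

Now replace the exchanges of $A$ with $(1,0)$ and of $B$ with $(-1,0)$ by the facility $o$ and its four exchanges. As in Section 3, the optimum is unique and $o$ lies at the meeting point. Clearing the denominators of the weights completes the reduction. ∎

In summary, the HAP always reaches the $\epsilon$-optimal solution in the limit, but in the worst case this solution locates the facilities only when $\epsilon$ is doubly exponentially small. Unless PosSLP can be solved in polynomial time, no other method locates them in polynomial time either, even in the plane with bounded data and a unique, smooth optimum. Both difficulties disappear under the hypothesis of Theorem 1, and both can occur when that hypothesis fails for a single facility.
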